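# Computable conversion rates between mixed entangled states under positive partial transpose operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic question of entanglement theory is how many copies of a state $\sigma$ can be obtained per copy of a state $\rho$, with asymptotically vanishing error. The answer is a limit over protocols of unbounded size. Here we prove that, under operations with positive partial transpose (PPT), this rate is computable for every pair of finite-dimensional bipartite states. The same holds for any number of parties, provided that $\rho$ has non-positive partial transpose across every cut. Our central result is that regularisation converges at a universal speed: for arbitrary states of dimension at most $D$, protocols on $\mathrm{poly}(D,r,1/\varepsilon)$ copies determine the exponent of the optimal fidelity at rate $r$ to accuracy $\varepsilon$. We encode a protocol of any size in a plurisubharmonic function of two single-copy matrices, and rebuild a small protocol from any such function. For fixed states the resulting algorithm takes time polynomial in $1/\varepsilon$; its dependence on $D$ is exponential. The PPT distillable entanglement and the PPT entanglement cost are special cases.

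***Introduction.***— Given many copies of an entangled state $\rho$, how many copies of another state $\sigma$ can distant parties produce? For bipartite pure states the answer is a ratio of entropies. For general mixed states one has little more than the definition: an optimisation over protocols on $n$ copies, followed by the limit $n\to\infty$. Nothing in it says how large $n$ must be, so a search over small protocols never excludes that a larger one does better.

PPT operations [2] isolate this difficulty. They include all local operations and classical communication (LOCC), and for each $n$ the best PPT protocol solves a semi-definite program (SDP). Only the limit remains. Lami, Mele and Regula [1] controlled this limit for one task, the preparation of a bipartite state from ebits with zero error. Their result raises the question of how much of the theory is within reach of algorithms. The standard rates tolerate a vanishing error, and the source need not be an ebit. Since the theory is irreversible [4], passing through ebits is wasteful, so general conversions do not reduce to distillation followed by dilution.

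We answer this question for all bipartite vanishing-error conversions, and for multipartite ones whose source is non-PPT across every cut. The reason behind the answer is that large protocols can be compressed: the fidelity per copy of any PPT protocol is nearly matched on polynomially many copies.

***PPT conversion rates.***— Let $k\ge2$ parties share states $\rho$ and $\sigma$ of total dimensions $D_1,D_2\ge2$, and put $D:=\max\{D_1,D_2\}$. For a set $S$ of parties, $\Gamma_S$ transposes all systems held by $S$. A *cut* is a non-empty proper subset of the parties. The Choi operator $J_\Lambda$ of a map is defined by $\operatorname{Tr}[\Lambda(X)Z]=\operatorname{Tr}[J_\Lambda(X^{\mathsf T}\otimes Z)]$, and $\Lambda$ is *PPT* if $J_\Lambda^{\Gamma_S}\ge0$ for all $S$ [2,3]. Logarithms are natural.

With $F(\omega,\tau):=\|\sqrt\omega\sqrt\tau\|_1^2$, define
$$F_{n,m}:=\max_{\Lambda\ \text{PPT channel}}F\big(\Lambda(\rho^{\otimes n}),\sigma^{\otimes m}\big),\qquad R(\rho\to\sigma):=\sup\{r\ge 0: F_{n,\lceil rn\rceil}\to1\}.$$
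If $\Phi_2$ is the ebit, the PPT distillable entanglement is $R(\rho\to\Phi_2)$ and the PPT entanglement cost is $1/R(\Phi_2\to\sigma)$.

Running protocols in parallel, discarding systems and appending maximally mixed states shows that
$$F_{n+n',m+m'}\ge F_{n,m}F_{n',m'},\qquad F_{n,m}/D\le F_{n,m+1}\le F_{n,m}\le F_{n+1,m}.$$
By Fekete's lemma, the *fidelity exponent*
$$\mathcal E(r):=\lim_{n\to\infty}\mathcal E_n(r)=\inf_n\mathcal E_n(r),\qquad \mathcal E_n(r):=-\tfrac1n\log F_{n,\lceil rn\rceil},$$
exists. It is continuous and non-decreasing in $r$, and it vanishes for $r\le R(\rho\to\sigma)$.

***Prior work.***— The zero-error PPT cost is now well understood. Audenaert, Plenio and Eisert [5] found it for a class of states, and Wang and Wilde [6] expressed it as a regularised SDP. Ref. [1] computed it by an SDP hierarchy, which Mele, Sen and Lami [7] showed to terminate at a dimension-dependent level.

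Much less is known for vanishing error. Every non-PPT bipartite state is PPT distillable [8]. Lami [9] gave a regularised formula for the distillable entanglement and, using complex analysis, separated it from the regularised Rains bound. He explicitly left its computability open. For the cost there are computable lower bounds [10], and Parentin and Ganardi [11] obtained a strong converse and converging upper bounds.

Fang, Fawzi and Fawzi [12] bounded the speed of convergence of regularised relative entropies when the relevant polar sets are closed under tensor products; see also [13]. Both that method and the one of [1] rely on tensoring dual solutions. This is not directly possible here, because the cone dual to the PPT maps is not closed under tensor products.

***Main results.***— We replace protocols by functions of a pair $Y=(X,Z)$ of complex matrices of sizes $D_1$ and $D_2$. Operations on pairs act componentwise. Recall that a function is *plurisubharmonic* if it is upper semicontinuous and subharmonic on every complex line. The basic example is $\log|f|$ for a polynomial $f$.

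A ***PPT potential of rate $r>0$*** is a plurisubharmonic function $u$, with values in $[-\infty,\infty)$, such that for all $S$:

- **(P1)** $u(sX,tZ)=u(X,Z)+\log|s|+r\log|t|$ for $s,t\in\mathbb C$, and $u(Y^\dagger)=u(Y)$;
- **(P2)** $2u(Y^{\Gamma_S})\le u(P^{\Gamma_S})+u(P'^{\,\Gamma_S})$ whenever $\begin{pmatrix}P&Y\\Y^\dagger&P'\end{pmatrix}\ge0$ in both components;
- **(P3)** $u(X^{\Gamma_S},\mathbb 1)\le\log\operatorname{Tr}X$ for $X\ge0$.

Its *value* is
$$v(u):=\inf_{Z>0}\big\{u(\rho^{\mathsf T},Z)+r\log\operatorname{Tr}\sigma Z^{-1}\big\}\le0 .$$
Our first theorem makes no assumption on the states or the number of parties.

**Theorem 1 (Universal speed of convergence).** *There are absolute constants $c,C>0$ such that, for all $\rho,\sigma$, all $r>0$ and all $n\ge(D(1+r))^C$,*
$$0\le\mathcal E_n(r)-\mathcal E(r)\le n^{-c}.\tag{1}$$
*Moreover, $\mathcal E(r)=-\sup_u v(u)$, where $u$ ranges over the PPT potentials of rate $r$.*

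The last formula involves no tensor powers, although it is an optimisation over functions. Approximating $\mathcal E$ does not by itself locate the point where $\mathcal E$ leaves zero, nor identify that point with $R$. The next theorem does both. Let
$$\lambda:=\min_{\text{cuts }S}\big[-\lambda_{\min}(\rho^{\Gamma_S})\big],\qquad\mu:=\max_{\text{cuts }S}\big[-\lambda_{\min}(\sigma^{\Gamma_S})\big].$$

**Theorem 2 (A small exponent forces a large rate).** *Suppose that $\lambda>0$. If $\mathcal E(r)<\eta\le1/2$, then, for an absolute constant $C'$,*
$$R(\rho\to\sigma)\ge\frac{r}{1+C'\lambda^{-2}D^4(1+r)\sqrt\eta\,\log(D/\eta)}.\tag{2}$$

**Corollary 3 (Single-copy expression of the rate).** *If $\lambda>0$, then $r\le R(\rho\to\sigma)$ holds exactly when the PPT potentials of rate $r$ have $\sup_uv(u)=0$. Above $R$ the optimal fidelity decays exponentially, and below $R$ the optimal error does. Furthermore, $R$ is continuous on the pairs with $\lambda,\mu>0$.*

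These results give the following algorithm for a tolerance $\varepsilon\in(0,1)$.

1. If $\sigma$ is PPT across every cut, return $\infty$. If $\rho$ is PPT across a cut across which $\sigma$ is not, return $0$.
2. Set $r_{\max}:=8D^4\mu^{-2}\log D$. Choose $\eta$ so that the right-hand side of (2) is at least $r-\varepsilon$ for all $r\le r_{\max}$.
3. For $r=\varepsilon,2\varepsilon,\dots$ up to $r_{\max}$, use (1) and an SDP to estimate $\mathcal E(r)$ with error less than $\eta/2$.
4. Return the largest $r$ whose estimate is at most $\eta/2$, or $0$ if there is none.

**Theorem 4 (Time to compute the rate).** *Let $\rho,\sigma$ have entries in $\mathbb Q[i]$, of total bit length $b$. If $k=2$, or if $\lambda>0$, the algorithm decides whether $R(\rho\to\sigma)$ is infinite and otherwise computes it to additive error $\varepsilon$. Step 1 takes polynomial time, and the remaining steps take time*
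$$\big(D/(\lambda\mu\varepsilon)\big)^{O(D^2)}\,\mathrm{poly}(b).$$

In particular, the PPT distillable entanglement and the PPT entanglement cost of every bipartite state are computable, which answers the question in [9]. So is the rate of preparing any multipartite state from GHZ states.

***Discussion and conclusions.*** Under PPT operations the limit of many copies is not an obstacle to computing bipartite conversion rates. Theorem 1 also identifies a complete set of constraints on the fidelity exponent: analyticity, symmetry and homogeneity, the Cauchy–Schwarz inequalities (P2), and normalisation. Inequality (P2) is a block-matrix version of the step from which the hierarchy of [1] is built, while analyticity is what drives the converse bounds of [9].

Our algorithm is far slower than that of [1], and we have not optimised the exponents. We do not know whether a polynomial dependence on $D$ is possible. Zero-error rates between general states are not covered. Neither are the rates from multipartite sources with a PPT cut, beyond the cases in step 1, although Theorem 1 still gives their fidelity exponent.

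## End matter

***From protocols to potentials.*** The *symbol* of an operator $J$ on $n$ input and $m$ output copies is the polynomial
$$H(X,Z):=\operatorname{Tr}\big[J\,(X^{\otimes n}\otimes Z^{\otimes m})\big].$$
Let $J$ be the Choi operator of an optimal PPT channel, with $m=\lceil rn\rceil$ and output $\omega$ on $\rho^{\otimes n}$. Then
$$u:=\frac rm\log|H|+\Big(1-\frac{rn}m\Big)\log|\operatorname{Tr}X|$$
is a potential of rate $r$. Indeed, (P1) is clear and (P3) follows from $H(X,\mathbb 1)=(\operatorname{Tr}X)^n$. For (P2), blockwise tensor products of positive $2\times2$ block matrices are positive, and tracing each block against $J^{\Gamma_S}\ge0$ gives a positive $2\times2$ matrix.

By Cauchy–Schwarz (the easy half of Alberti's formula [14]),
$$F(\omega,\sigma^{\otimes m})\le H(\rho^{\mathsf T},Z)(\operatorname{Tr}\sigma Z^{-1})^m\qquad\text{for all }Z>0.$$
Hence
$$v(u)\ge\frac rm\log F_{n,m}\ge-\mathcal E_n(r).\tag{3}$$

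***From potentials to protocols.*** The potential has forgotten the size of the protocol it came from. Our key technical result reverses the construction at a size that does not depend on $u$.

**Proposition 5.** *There are absolute constants $c,C>0$ such that every PPT potential $u$ of rate $r$ and every $N\ge(D(1+r))^C$ satisfy $-\mathcal E_N(r)\ge v(u)-N^{-c}$.*

*Proof of Theorem 1.* Eq. (3) gives $\sup_uv(u)\ge-\mathcal E(r)$. Proposition 5 gives $-\mathcal E(r)\ge-\mathcal E_N(r)\ge\sup_uv(u)-N^{-c}$. Together these imply (1), and $N\to\infty$ gives the formula. ∎

***From small fidelity to small error.*** We first amplify the fidelity at the price of a controlled violation of the PPT condition. We then pay for the violation with a few more copies of $\rho$.

**Proposition 6.** *Let $\mathcal E(r)<\eta\le1/2$. There is $\gamma=O\big((1+r)\sqrt\eta\log(D/\eta)\big)$, with $\gamma>0$, such that for all large $n$ there exist a channel $\Theta$ and a PPT channel $\Xi$ with*
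$$J_\Theta^{\Gamma_S}\ge-e^{\gamma n}J_\Xi^{\Gamma_S}\ \text{ for all }S,\qquad\big\|\Theta(\rho^{\otimes n})-\sigma^{\otimes\lceil rn\rceil}\big\|_1\le e^{-\eta n/2}.$$

**Lemma 7.** *Suppose that $\rho^{\Gamma_S}$ has an eigenvalue at most $-\lambda<0$ for each cut $S$ in a family $\mathcal S$. Put $\alpha:=\lambda^2/(8D^4)$. For every $\ell$ there is a test $0\le T\le\mathbb 1$ on $\ell$ copies such that*
$$\operatorname{Tr}T\rho^{\otimes\ell}\ge1-2^ke^{-\alpha\ell},\qquad0\le T^{\Gamma_S}\le(\ell+1)^{D^2}e^{-\alpha\ell}\,\mathbb 1\quad(S\in\mathcal S).$$

*Proof of Theorem 2.* Apply Lemma 7 to all cuts, with $\ell=\lceil2\gamma n/\alpha\rceil$. Measure $\{T,\mathbb 1-T\}$ on $\ell$ copies. Apply $\Theta$ to $n$ further copies if the test accepts, and $\Xi$ otherwise. This channel has exponentially small error and Choi operator
$$J=T^{\mathsf T}\otimes J_\Theta+(\mathbb 1-T^{\mathsf T})\otimes J_\Xi .$$
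For every cut $S$ and large $n$,
$$J^{\Gamma_S}\ge\big(\mathbb 1-(1+e^{\gamma n})T^{\Gamma_{S^c}}\big)\otimes J_\Xi^{\Gamma_S}\ge0 .$$
The channel is therefore PPT. Intermediate blocklengths are handled by discarding inputs, so $R\ge r/(1+2\gamma/\alpha)$. ∎

*Proof of Corollary 3.* Letting $\eta\to0$ in (2) shows that $\mathcal E(r)=0$ if and only if $r\le R$. The protocols just constructed have exponentially small error. By (1), $\mathcal E(r)$ is a uniform limit of continuous functions of $(\rho,\sigma)$. The condition $\mathcal E(r)>0$ is thus open, which makes $R$ upper semicontinuous. The condition $\mathcal E(r)<\eta$ is open as well, which by (2) makes $R$ lower semicontinuous. ∎

Propositions 5 and 6, Lemma 7 and Theorem 4 are proved in the Supplemental Material.

# Supplemental Material

## I. Preliminaries

We use $F$ also for unnormalised positive operators. It obeys $F(xx^\dagger,yy^\dagger)=\|x^\dagger y\|_1^2$, does not decrease under channels, and is monotone in each argument. Its square root is subadditive in each argument.

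A *PPT subchannel* is a PPT map with $(\operatorname{Tr}_{\rm out}J)^{\Gamma_S}\le\mathbb 1$ for all $S$. Such maps are closed under composition. Each can be completed to a PPT channel by adding to $J$ the tensor product of $\mathbb 1-\operatorname{Tr}_{\rm out}J$ with the maximally mixed state.

We identify a matrix $a$ on a space $\mathcal H$ with a vector in $\mathcal H\otimes E$, where $E\cong\mathcal H$. Its marginal is $aa^\dagger$. The permutation-invariant operators on $\mathcal H^{\otimes n}$ are spanned by the $a^{\otimes n}$, so they correspond to the symmetric subspace of $(\mathcal H\otimes E)^{\otimes n}$. This subspace has dimension $g_n\le(n+1)^{D^2}$ and projector
$$\Pi=g_n\int|a\rangle\langle a|^{\otimes n}da,$$
where $da$ is the uniform probability measure on unit vectors.

If $T\ge0$ is invariant, its top spectral projector gives a symmetric eigenvector of $T\otimes\mathbb 1$. Therefore
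$$\|T\|_\infty\le\operatorname{Tr}[(T\otimes\mathbb 1)\Pi]\le g_n\max_{\text{states }\tau}\operatorname{Tr}T\tau^{\otimes n}.\tag{S1}$$

Every polynomial $H$ homogeneous of bidegree $(n,m)$ is the symbol of a unique $J$ invariant under permutations of the inputs and, separately, of the outputs.

**Lemma S1.** *For an invariant Hermitian $J$ with symbol $H$, one has $J^{\Gamma_S}\ge0$ if and only if $K(a,b):=H((ab^\dagger)^{\Gamma_S})$ is a positive semi-definite kernel in the pairs of matrices $a=(a_1,a_2)$, $b=(b_1,b_2)$.*

*Proof.* We have $K(a,b)=\operatorname{Tr}[B^\dagger J^{\Gamma_S}A]$, with $A=a_1^{\otimes n}\otimes a_2^{\otimes m}$ and $B$ defined likewise. Positivity of the kernel thus means that $\operatorname{Tr}[A^\dagger J^{\Gamma_S}A]\ge0$ for every invariant $A$. One such $A$ is the negative spectral projector of $J^{\Gamma_S}$. ∎

## II. Realising a potential: proof of Proposition 5

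Fix $u$ and $N$, and set
$$\delta:=N^{-c_0},\qquad n:=\frac N{1+4\delta},\qquad M:=\lceil(r+4\delta)N\rceil,\qquad\nu:=D_1^2+D_2^2-2 .$$
In this section $n$ need not be an integer. We construct a PPT map from $N$ to $M$ copies whose symbol is roughly $e^{nu}$.

We write $x\lesssim y$ if $x\le\delta^{-C_1}y$ for an absolute constant $C_1$ independent of $c_0$. Only finitely many such estimates occur. We first fix $c_0$ so small that all hidden factors are at most $n^{1/100}$. We then take the constant $C$ in $N\ge(D(1+r))^C$ large. In particular, $\delta$ is then smaller than any prescribed fixed power of $1/(D(1+r))$.

### A. Smoothing

The function $u_0:=\log\|X\|_2+r\log(\|Z\|_2/\sqrt{D_2})$ is a potential, by Hölder's inequality and because $\Gamma_S$ preserves the Hilbert–Schmidt norm. The maximum of two potentials is a potential, so we may assume $u\ge u_0$.

Apply (P2) with $P=(|X^\dagger|,\|Z\|_\infty\mathbb 1)$ and $P'=(|X|,\|Z\|_\infty\mathbb 1)$, followed by (P3). This gives $u\le\log\|X\|_1+r\log\|Z\|_\infty$, whence
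$$u_0\le u\le u_0+(1+r)\log D.\tag{S2}$$
Taking $P=P'$ in (P2) shows that $u$ is monotone: $u(Y^{\Gamma_S})\le u(P^{\Gamma_S})$ if $0\le Y\le P$.

Orthonormal bases of traceless Hermitian matrices give coordinates $w=x+iy\in\mathbb C^\nu$ on the affine space $\mathcal A:=\{\operatorname{Tr}X=\operatorname{Tr}Z=1\}$. Taking adjoints conjugates $w$. Pairs of states and their partial transposes lie in the real cube $\|x\|_\infty\le1$. We write $|\cdot|$ for the Euclidean norm.

Let $\varphi_0$ be the centred Gaussian density on $\mathbb R^\nu$ with variance $\delta^4$ per coordinate. Let $\varphi$ be the probability density proportional to $\varphi_0(t)\vartheta(|t|/\delta)$, where $\vartheta$ is a fixed smooth cutoff equal to $1$ on $[0,1/2]$ and $0$ beyond $1$. Then $\|\varphi-\varphi_0\|_{L^1}\le e^{-1/\delta}$, and the derivatives of $\varphi$ up to order three have $L^1$ norm $\lesssim1$.

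Regard $t$ as a pair $(t_1,t_2)$ of traceless Hermitian matrices, put $\tau_i:=2\delta\mathbb 1+t_i$, and define
$$\tilde u(X,Z):=\int u\big(X+\tau_1\operatorname{Tr}X,\;Z+\tau_2\operatorname{Tr}Z\big)\,\varphi(t)\,dt .$$
On the support of $\varphi$ we have $\delta\mathbb 1\le\tau_i^{\Gamma_S}\le3\delta\mathbb 1$. The maps $X\mapsto X+\tau_i^{\Gamma_S}\operatorname{Tr}X$ are thus completely positive, so $\tilde u$ is plurisubharmonic and satisfies (P1) and (P2). For states $X,Z,Z'$, monotonicity gives
$$\tilde u(X^{\Gamma_S},\mathbb 1)\le3\delta D(1+r),\qquad u(\rho^{\mathsf T},Z)\le\tilde u(\rho^{\mathsf T},Z)\le\tilde u(\rho^{\mathsf T},Z')+r\log(2/\delta).\tag{S3}$$

**Lemma S2.** *On $\mathcal A$, the function $\tilde u$ is Lipschitz with constant $\lesssim1$. There are an entire function $p$, real on $\mathbb R^\nu$, and a fixed power $\beta$ of $\delta$, such that for $\|x\|_\infty\le4$ and $|y|\le\beta$,*
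$$|p|,|\nabla p|\lesssim1,\qquad|\tilde u(x)-p(x)|\le\tfrac1n,\qquad\tilde u(w)-\operatorname{Re}p(w)\ge-\tfrac1n-\delta^2|y|^2 .$$

*Proof.* We use the following fact twice. If $g$ is plurisubharmonic and its second derivatives in real unit directions are at most $2L$, then $g(x+iy)+L|y|^2$ is convex in $y$. For smooth $g$ this is positivity of the Laplacian on complex lines. The general case follows because mollifications of $g$ converge to it pointwise.

On $\mathcal A$ we have $\tilde u(w)=\int U(w+t)\varphi(t)dt$, with $U(X,Z):=u(X+2\delta\mathbb 1,Z+2\delta\mathbb 1)$. By (S2) and $\|X\|_2\ge|\operatorname{Tr}X|/\sqrt D$, the oscillation of $U$ on any ball of radius $2$ is $\lesssim1$. Hence the $x$-derivatives of $\tilde u$ of orders one to three are $\lesssim1$ everywhere. By the fact above, $\tilde u$ is convex in $y$ up to a quadratic term. Having bounded oscillation on unit balls, it is Lipschitz in $y$ too.

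Define
$$p(w):=\int_{\|t\|_\infty\le10}U(t)\,\varphi_0(w-t)\,dt,$$
using the entire extension of $\varphi_0$. For $|y|\le\delta^2$ we have $|p|\lesssim1$. Cauchy's estimates give the same bound on its first three derivatives for $|y|\le\delta^2/2$. Also, $|\tilde u(x)-p(x)|\lesssim e^{-1/\delta}$ for $\|x\|_\infty\le9$, which is less than $1/n$.

The function $g:=\tilde u-\operatorname{Re}p$ is plurisubharmonic and even in $y$. Let $\beta\le\delta^3$ be a fixed power of $\delta$. For $\|x\|_\infty\le9$ and $|y|\le\beta$, the Lipschitz bounds give $|g|\lesssim\beta$. Comparing a second $x$-derivative with a second difference of step $\beta^{1/3}$ shows that it is $\lesssim\beta^{1/3}$ for $\|x\|_\infty\le8$.

Choose $\beta$ so that this bound is at most $2\delta^2$. Then $g+\delta^2|y|^2$ is convex and even in $y$, so it is smallest at $y=0$. ∎

### B. Constructing a polynomial

We cut off $e^{np}$ and correct it to a polynomial, in the manner of Hörmander and Wermer [15]. The tool is Hörmander's theorem [16, Theorem 4.4.2]: if $W$ is plurisubharmonic on $\mathbb C^\nu$ and $f$ is a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-W}<\infty$, then $\bar\partial h_1=f$ has a solution with
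$$\int|h_1|^2e^{-W}(1+|w|^2)^{-2}\le\int|f|^2e^{-W}.$$

We need the auxiliary plurisubharmonic function
$$\psi(w):=\max_j\log\frac{|w_j-2|+|w_j+2|}4 .$$
The triangle inequality gives $0\le\psi\le\log(1+|w|)$ and
$$\psi\ge\log(\|x\|_\infty/2),\qquad\psi\ge\tfrac12\log(1+\|y\|_\infty^2/4).$$
In particular, $\psi\ge|y|^2/(16\nu)$ for $|y|\le1$. Moreover,
$$\psi(x_0+\Delta)\le\log(1+\|\Delta\|_\infty^2)\qquad(x_0\in[-1,1]^\nu,\ \Delta\in\mathbb C^\nu).\tag{S4}$$
Indeed, the $j$th numerator is at most $4+2(\operatorname{Im}\Delta_j)^2$ if $|\Delta_j|\le1/2$, and at most $4+2|\Delta_j|\le4+4|\Delta_j|^2$ otherwise.

**Lemma S3.** *There is a polynomial $h$ on $\mathcal A$, real on $\mathbb R^\nu$, of degree at most $N$ in $X$ and at most $M$ in $Z$, such that:*

1. *$|h(w)|\le n^{3\nu}(1+|w|^2)\,e^{n(\tilde u+\delta\psi)(w)}$ for all $w$;*
2. *$\frac14\le h(x)e^{-n\tilde u(x)}\le4$ for real $x$ with $\|x\|_\infty\le2$;*
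3. *for some $\beta'\gtrsim1$, $h$ has a holomorphic logarithm of modulus $\lesssim n$ on $\{\|x\|_\infty<2,\ |y|<\beta'\}$, real for $y=0$.*

*Proof.* Let $0\le\chi\le1$ be smooth, equal to $1$ on $\{\|x\|_\infty\le3,|y|\le\beta/2\}$, supported in $\{\|x\|_\infty\le4,|y|\le\beta\}$, with $|\nabla\chi|\lesssim1$. Put $W:=\tilde u+\delta\psi$ and $\kappa:=\delta^2\beta^2$.

By Lemma S2, $W-\operatorname{Re}p\ge-1/n+\delta\psi/2$ on the support of $\chi$. On the support of $\bar\partial\chi$ we have $\psi\ge\beta^2/(64\nu)$, and hence $W-\operatorname{Re}p\ge3\kappa$.

Solve $\bar\partial h_1=e^{np}\bar\partial\chi$ with the weight $2nW$. Then $h:=\chi e^{np}-h_1$ is entire. In the weighted $L^2$ norm on the left of Hörmander's inequality, $\chi e^{np}$ has norm $O(3^\nu)$ and $h_1$ has norm $\lesssim3^\nu e^{-3n\kappa}$.

On a polydisc of radius $n^{-2}$ the function $nW$ varies by at most $1$. The mean value inequality on such polydiscs gives claim 1. Since $h_1$ is holomorphic where $\chi=1$, it also gives
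$$|h_1|\le n^{3\nu}e^{nW-3n\kappa}\qquad(\|x\|_\infty\le2,\ |y|\le\beta/4).$$

On the real cube $\|x\|_\infty\le2$ we have $\psi=0$. By the Lipschitz bounds, $W\le\operatorname{Re}p+\kappa$ for $\|x\|_\infty\le2$ and $|y|\le\beta'$, with $\beta'$ a fixed power of $\delta$. On this set $|he^{-np}-1|\le1/4$. This estimate and claim 1 survive the replacement of $h$ by $(h(w)+\overline{h(\bar w)})/2$. Claims 2 and 3 follow.

Finally, claim 1, Eq. (S2) and Liouville's theorem show that $h$ is a polynomial. Its degree is at most $(1+\delta)n+2\le N$ in $X$, and at most $(r+\delta)n+2\le M$ in $Z$. ∎

Let $J$ be the invariant Hermitian operator with symbol
$$H(X,Z):=(\operatorname{Tr}X)^N(\operatorname{Tr}Z)^M\,h\big(X/\operatorname{Tr}X,\ Z/\operatorname{Tr}Z\big).$$

### C. Positivity across all cuts

The operator $J$ was built without reference to any cut. This is what allows it to satisfy all the positivity constraints at once. The next proof is a quantitative version of the approximate reproducing kernel argument of Catlin and D'Angelo [17]; see also Varolin [18].

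**Lemma S4.** *$J^{\Gamma_S}\ge0$ for every $S$.*

*Proof.* Let $K$ be the kernel of Lemma S1. Regard $a,b$ as points of $\mathbb{CP}^{D_1^2-1}\times\mathbb{CP}^{D_2^2-1}$, which has complex dimension $\nu$. For unit representatives put $\cos\theta_i:=|\operatorname{Tr}a_ib_i^\dagger|$. Then $d(a,b):=(\theta_1^2+\theta_2^2)^{1/2}$ is a metric.

*Step 1: decay away from the diagonal.* Suppose that $t:=\cos\theta_1\cos\theta_2>0$, and let $w\in\mathcal A$ be the trace normalisation of $(ab^\dagger)^{\Gamma_S}$. Its $i$th component is within Hilbert–Schmidt distance $\tan\theta_i$ of $(a_ia_i^\dagger)^{\Gamma_S}$. By (S4), $e^{\psi(w)}\le t^{-2}$. Also $1+|w|^2\le3t^{-2}$.

Since $N-n$ and $M-rn$ are at least $4\delta n$, Lemma S3(1) gives
$$|K(a,b)|\le3n^{3\nu}\,t^{\delta n}\,e^{n\tilde u((ab^\dagger)^{\Gamma_S})}.$$
By Lemma S3(2), $K(a,a)\ge\frac14e^{n\tilde u((aa^\dagger)^{\Gamma_S})}>0$. Now (P2) yields
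$$\frac{|K(a,b)|}{\sqrt{K(a,a)K(b,b)}}\le n^{4\nu}e^{-\delta n\,d(a,b)^2/2}.\tag{S5}$$
By continuity this also holds when $t=0$.

*Step 2: local form.* Fix a centre $o$, with unit components, and use the chart $o+\zeta$, where $\zeta_i\perp o_i$. Here $|\zeta_i|=\tan\theta_i$, with $\theta_i$ the angles to $o$. By Lemma S3(3), $\frac1n\log K(o+\zeta,o+\xi)$ is holomorphic in $(\zeta,\bar\xi)$ and of modulus $\lesssim1$ on a polydisc of radius $\gtrsim1$. Therefore
$$K(o+\zeta,o+\xi)=A(\zeta)\overline{A(\xi)}\,e^{nQ(\zeta,\xi)+nQ_3(\zeta,\bar\xi)},\qquad A(\zeta):=\frac{K(o+\zeta,o)}{\sqrt{K(o,o)}}.$$
Here $Q$ is a Hermitian form, linear in $\zeta$, of norm $\lesssim1$, and $Q_3$ contains only terms of degree at least three.

Put $\varrho:=n^{-2/5}$. For a power series, let $\|\cdot\|_\varrho$ be the sum of the moduli of its coefficients, with weight $(2\varrho)^j$ in degree $j$. This norm is submultiplicative, and Cauchy's estimates give $\|Q_3\|_\varrho\lesssim\varrho^3$. Hence
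$$\|e^{\pm nQ_3}-1\|_\varrho\lesssim n^{-1/5}.\tag{S6}$$
The square of the left-hand side of (S5) at $(o,o+\zeta)$ equals $e^{-nQ(\zeta,\zeta)-nQ_3(\zeta,\bar\zeta)}$. Evaluating (S5) at $|\zeta|=\varrho$ shows that $Q\ge\delta/2$.

*Step 3: an integral operator.* The volume form
$$d\Omega:=\pi^{-\nu}\det\big[\partial\bar\partial\log K(o+\xi,o+\xi)\big]\,d\xi$$
does not depend on the chart. At the centre of a chart its density is $(n/\pi)^\nu\det Q>0$, while the density of the unitarily invariant probability measure is at least $\pi^{-\nu}$. Its total mass is thus at most $n^{2\nu}$.

On the homogeneous polynomials $s(a)$ of bidegree $(N,M)$ define
$$\|s\|^2:=\int\frac{|s(b)|^2}{K(b,b)}\,d\Omega(b),\qquad(\mathcal Ts)(a):=\int\frac{K(a,b)\,s(b)}{K(b,b)}\,d\Omega(b).$$
The operator $\mathcal T$ is self-adjoint. In an orthonormal eigenbasis $s_j$, with eigenvalues $t_j$, we have $K(a,b)=\sum_jt_js_j(a)\overline{s_j(b)}$. By Lemma S1, it suffices to prove that $\|\mathcal T-1\|<1$.

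*Step 4: local estimate.* Let $B\subset B'$ be the balls of radii $\varrho$ and $(1+1/\nu)\varrho$ in the chart at $o$. We claim that
$$\|1_B(\mathcal Ts-s)\|\le n^{-1/6}\|1_{B'}s\|+e^{-n^{1/6}}\|s\|.\tag{S7}$$
Points of $B$ and points outside $B'$ are at distance at least $\varrho/(2\nu)$. By (S5), the part of $\mathcal Ts$ coming from outside $B'$ contributes at most $n^{6\nu}e^{-\delta n^{1/5}/(8\nu^2)}\|s\|$.

Inside $B'$, write $\hat s(\xi):=s(o+\xi)/A(\xi)$ and introduce the Gaussian probability measure $dG:=(n/\pi)^\nu\det Q\;e^{-nQ(\xi,\xi)}d\xi$. Then
$$\frac{|A|^2\,d\Omega}{K(o+\xi,o+\xi)}=(1+\epsilon)\,dG,\qquad1+\epsilon=e^{-nQ_3}\det(\mathbb 1+Q^{-1}\partial\bar\partial Q_3),$$
so that $|\epsilon|\lesssim n^{-1/5}$. After division by $A(\zeta)$, the remaining part of $\mathcal Ts$ is
$$\int_{B'}e^{nQ(\zeta,\xi)}\,e^{nQ_3(\zeta,\bar\xi)}\,(1+\epsilon(\xi))\,\hat s(\xi)\,dG(\xi).$$

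The kernel $e^{nQ(\zeta,\xi)}$ defines the orthogonal projection of $L^2(G)$ onto the entire functions, which has norm one. Multiplying a kernel by a monomial in $(\zeta,\bar\xi)$ amounts to composing with two multiplication operators. By (S6), dropping $e^{nQ_3}$ and $1+\epsilon$ therefore changes the result by $\lesssim n^{-1/5}\|1_{B'}s\|$ in $L^2(B,G)$.

To evaluate what is left, use
$$Q(\zeta,\xi)-Q(\xi,\xi)=-Q(\xi-\zeta,\xi-\zeta)-Q(\xi-\zeta,\zeta),$$
where the last term is holomorphic in $\xi$. For $\zeta\in B$, the ball $|\xi-\zeta|\le\varrho/\nu$ lies in $B'$. Averaging over the phase of $\xi-\zeta$ shows that this ball contributes exactly $\hat s(\zeta)\,G(|\xi|\le\varrho/\nu)$.

Since $Q\ge\delta/2$, the missing Gaussian mass is at most $2^\nu e^{-\delta n^{1/5}/(4\nu^2)}$. As an operator on Lebesgue $L^2$, the kernel has modulus $(n/\pi)^\nu\det Q\,e^{-nQ(\xi-\zeta,\xi-\zeta)/2}$. The rest of $B'$ therefore contributes an operator of norm at most $n^{2\nu}e^{-\delta n^{1/5}/(4\nu^2)}$. This proves (S7).

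*Step 5: averaging.* Square (S7) and average over $o$ with the invariant probability measure. In a chart this measure has a density that decreases along rays. The measure of $B'$ is thus at most $(1+1/\nu)^{2\nu}\le e^2$ times that of $B$, and the latter is at least $2^{-\nu-1}\varrho^{2\nu}\ge n^{-\nu}$. We obtain
$$\|\mathcal Ts-s\|^2\le\big(2e^2n^{-1/3}+2n^\nu e^{-2n^{1/6}}\big)\|s\|^2,$$
and the bracket is less than $1$. ∎

### D. Normalisation and fidelity

For states $X$, Lemma S3(2) and (S3) give
$$H(X^{\Gamma_S},\mathbb 1)\le4D^{M-rn}e^{3\delta D(1+r)n},\qquad M-rn\le9\delta(1+r)n .$$
Applying (S1) to $(\operatorname{Tr}_{\rm out}J)^{\Gamma_S}\ge0$ shows that $e^{-n\sqrt\delta}J$ defines a PPT subchannel.

Let $\omega$ be the output on $\rho^{\otimes N}$ of the map with Choi operator $J$, so that $f(Z):=\operatorname{Tr}\omega Z^{\otimes M}=H(\rho^{\mathsf T},Z)$. We bound its fidelity by tilting to a critical point, an idea related to [19].

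Put $\sigma':=\sigma+\delta^3\mathbb 1/D_2$ and
$$L(Z):=f(Z)(\operatorname{Tr}\sigma'Z^{-1})^M .$$
This function is scale invariant. For states $Z>0$ we have $\operatorname{Tr}\sigma Z^{-1}\ge1$, so Lemma S3(2) and (S3) give $L(Z)\ge\frac14e^{nv(u)}$.

Since $L$ diverges at the boundary of the set of states, it has a minimiser $Z_0>0$ of unit trace. Comparing with the maximally mixed state through (S3) gives $\operatorname{Tr}\sigma'Z_0^{-1}\lesssim1$. Define the states
$$\tilde\omega:=\frac{(Z_0^{1/2})^{\otimes M}\,\omega\,(Z_0^{1/2})^{\otimes M}}{f(Z_0)},\qquad\tilde\sigma:=\frac{Z_0^{-1/2}\sigma'Z_0^{-1/2}}{\operatorname{Tr}\sigma'Z_0^{-1}} .$$
Then $\lambda_{\min}(\tilde\sigma)\gtrsim1$, and
$$F(\omega,\sigma'^{\otimes M})=L(Z_0)\,F(\tilde\omega,\tilde\sigma^{\otimes M}).$$

Let $\tilde\omega_1,\tilde\omega_2$ be the one- and two-copy marginals of $\tilde\omega$. Consider the curve $Z_0^{1/2}(\mathbb 1+tO)Z_0^{1/2}$, with $O$ Hermitian and $\|O\|_2=1$. Stationarity of $L$ along all these curves gives $\tilde\omega_1=\tilde\sigma$. The second derivative of $\log f$ at $t=0$ is
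$$M(M-1)\operatorname{Tr}\tilde\omega_2O^{\otimes2}-M^2(\operatorname{Tr}\tilde\sigma O)^2 .$$
By Lemma S3(3) its modulus is $\lesssim n$. As $M\ge\delta n$, it follows that $|\operatorname{Tr}\tilde\omega_2O^{\otimes2}-(\operatorname{Tr}\tilde\sigma O)^2|\lesssim1/n$.

Let $\Psi$ be the symmetric purification $\sqrt{\tilde\omega}$, and draw $a$ with density $g_M|\langle a^{\otimes M}|\Psi\rangle|^2$. The de Finetti theorem in the form of [20] states that $\mathbb E|a\rangle\langle a|^{\otimes2}$ is within $O(D^2/M)$, in trace norm, of the two-copy marginal of $\Psi$. Summing over an orthonormal basis of observables $O$ gives $\mathbb E\|aa^\dagger-\tilde\sigma\|_2^2\lesssim1/n$.

By Markov's inequality, $aa^\dagger\le(1+\delta)\tilde\sigma$ with probability at least $1/2$. Some such $a$ has density at least $1/2$. Monotonicity of the fidelity now gives $F(\tilde\omega,\tilde\sigma^{\otimes M})\ge(1+\delta)^{-M}/(2g_M)$, and so
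$$F(\omega,\sigma'^{\otimes M})\ge\frac{e^{nv(u)}}{8g_M(1+\delta)^M}.\tag{S8}$$

It remains to replace $\sigma'$ by $\sigma$. Let $\mathcal D(X):=X+\delta\operatorname{Tr}[X]\,\mathbb 1/D_2$ and $F^*:=F(\mathcal D^{\otimes M}(\omega),\sigma^{\otimes M})$. For a set $I$ of copies, keeping only the term in which exactly those copies are depolarised gives
$$F^*\ge(\delta/D)^{|I|}F(\omega_{I^c},\sigma^{\otimes I^c}).$$
Expanding $\sigma'^{\otimes M}$ and using subadditivity,
$$\sqrt{F(\omega,\sigma'^{\otimes M})}\le\sum_I\delta^{3|I|/2}\sqrt{F(\omega_{I^c},\sigma^{\otimes I^c})}\le(1+\delta\sqrt D)^M\sqrt{F^*}.\tag{S9}$$

The map $\mathcal D/(1+\delta)$ is a PPT channel. Apply it to each output of our subchannel, and complete the result to a PPT channel. By (S8) and (S9),
$$F_{N,\lceil rN\rceil}\ge F_{N,M}\ge e^{nv(u)-2n\sqrt\delta}\ge e^{N(v(u)-2\sqrt\delta)},$$
where we used $v(u)\le0$. This proves Proposition 5 with $c=c_0/3$. ∎

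## III. Amplifying the fidelity

### A. Proof of Proposition 6

Low-degree approximations of tensor-power projectors were used to prove strong converses by Beigi and Tomamichel [21]. We combine them with the random purification channel [22,23].

For a linear map $\Theta$, let $\|\Theta\|_*$ be the infimum of $\sum_j|c_j|$ over decompositions $\Theta=\sum_jc_j\Theta_j$ into PPT subchannels, with $c_j\in\mathbb C$. This norm is submultiplicative under composition. If $A,B$ are tensor products of contractions of the $k$ parties, then $X\mapsto AXB^\dagger$ has norm at most $4^k$. To see this, apply to each party the identity
$$AXB^\dagger=\sum_{j=0}^3i^j\,\frac{A+i^jB}2\,X\,\frac{(A+i^jB)^\dagger}2 .$$

The operator $\Sigma:=\operatorname{Tr}_E\Pi>0$ commutes with all permutations and all invariant operators. Write $\bar X$ for the average of $X$ over permutations of the copies; this averaging is a PPT channel. The random purification channel is
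$$\mathcal P(X):=\Pi(\Sigma^{-1/2}X\Sigma^{-1/2}\otimes\mathbb 1)\Pi=(\bar X\Sigma^{-1}\otimes\mathbb 1)\Pi .$$
It satisfies $\operatorname{Tr}_E\mathcal P(X)=\bar X$, and its outputs commute with $U_E^{\otimes n}$ for all unitaries $U$. It maps $\tau^{\otimes n}$ to the uniform mixture of $n$th tensor powers of purifications of $\tau$ [22,23].

**Lemma S5.** *Let $K$ be a contraction on $(\mathcal H\otimes E)^{\otimes n}$ that is a sum of operators acting on at most $s$ copies each. For $0<t\le1$,*
$$\big\|X\mapsto\operatorname{Tr}_E[K\mathcal P(X)K^\dagger]\big\|_*\le4^k(D^6/t)^s\,e^{tn}.$$

*Proof.* Expand $K=\sum_ic_iA_i\otimes B_i$ in Weyl unitaries, with the $A_i$ factorising over parties and copies. We have $\sum_i|c_i|^2\le1$. Hence $(\sum_i|c_i|)^2$ is at most the number of terms, which is at most
$$D^{4s}\sum_{j\le s}\binom nj\le(D^4/t)^se^{tn}.$$

The term $(i,j)$ of our map is $A_i\operatorname{Tr}_E[\mathcal P(X)(\mathbb 1\otimes B_j^\dagger B_i)]A_j^\dagger$. We may replace $B_j^\dagger B_i$ by its twirl $\tilde B$ under $U^{\otimes n}$. This is a contraction and, by Schur–Weyl duality, a linear combination of permutations of the at most $2s$ copies involved.

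Every permutation $V$ satisfies $\Pi(\mathbb 1\otimes V)=\Pi(V^{\mathsf T}\otimes\mathbb 1)$. The term therefore equals $A_i\bar X\tilde B^{\mathsf T}A_j^\dagger$. The moduli of the Weyl coefficients of $\tilde B^{\mathsf T}$ sum to at most $D^{2s}$, so this term has norm at most $4^kD^{2s}$. ∎

For $0<\epsilon\le1/3$ there is a real polynomial $q$ of degree $O(\sqrt{n\log(1/\epsilon)})$ with $q(0)=1$ and $|q(j)|\le\epsilon$ for $j=1,\dots,n$ [24]. For a unit vector $a$, the operator
$$K_a:=q\Big(\sum_i(\mathbb 1-|a\rangle\langle a|_i)\Big)$$
is then a contraction within $\epsilon$ of $|a\rangle\langle a|^{\otimes n}$. We use this construction on $n$ copies and on $m=\lceil rn\rceil$ copies, both times with $\epsilon=e^{-3\eta n}$. The degrees are $O((1+r)\sqrt\eta\,n)$.

*Output.* Let $\Lambda$ attain $F_{n,m}$, put $\omega:=\Lambda(\rho^{\otimes n})$, and let $\phi$ purify $\sigma$. The map $\mathcal B(X):=\operatorname{Tr}_E[K_\phi\mathcal P(X)K_\phi]$ is within $2\epsilon$, in diamond norm, of $X\mapsto p(X)\sigma^{\otimes m}$, where
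$$p(X):=\langle\phi^{\otimes m}|\mathcal P(X)|\phi^{\otimes m}\rangle=\operatorname{Tr}[\mathcal P(X)\mathcal P(\sigma^{\otimes m})].$$
On a space of dimension $g_m$ one has $F(A,B)\le g_m\operatorname{Tr}AB$. Data processing, under $\mathcal P$ and under $\operatorname{Tr}_E$, therefore gives
$$F(\omega,\sigma^{\otimes m})/g_m\le p(\omega)\le F(\bar\omega,\sigma^{\otimes m}).\tag{S10}$$
In particular, $p(\omega)\ge e^{-\eta n}$ for large $n$.

*Input.* Let $\mathcal G$ be the set of unit vectors $a$ with $F(aa^\dagger,\rho)\ge e^{-\eta}$. By Uhlmann's theorem we can choose, measurably in $a\in\mathcal G$, a purification $a'$ of $\rho$ with $|\langle a'|a\rangle|^2\ge e^{-\eta}$. Define
$$\mathcal C(X):=g_n\int_{\mathcal G}|\langle a'|a\rangle|^{-2n}\operatorname{Tr}_E\big[K_{a'}K_a\mathcal P(X)K_aK_{a'}\big]\,da .$$
Replacing each $K$ by the exact projector changes this map by at most $4g_ne^{\eta n}\epsilon$ in diamond norm. It turns the map into $X\mapsto\operatorname{Tr}[T'X]\rho^{\otimes n}$, where
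$$\operatorname{Tr}[T'X]=g_n\int_{\mathcal G}\langle a^{\otimes n}|\mathcal P(X)|a^{\otimes n}\rangle\,da .$$
Here $0\le T'\le\mathbb 1$. A vector outside $\mathcal G$ has squared overlap below $e^{-\eta}$ with every purification of $\rho$, so $\operatorname{Tr}T'\rho^{\otimes n}\ge1-g_ne^{-\eta n}$.

*Composition.* The completely positive map $\Theta':=\mathcal B\circ\Lambda\circ\mathcal C/p(\omega)$ is within $\xi:=6g_ne^{-\eta n}$ of $X\mapsto\operatorname{Tr}[T'X]\sigma^{\otimes m}$. Hence $\Theta'/(1+\xi)$ is trace non-increasing. Complete it to a channel $\Theta$ by outputting the maximally mixed state with the missing probability. The error of $\Theta$ on $\rho^{\otimes n}$ is $O(\xi)$, which is below $e^{-\eta n/2}$ for large $n$.

Lemma S5 with $t=\sqrt\eta$, applied to $\mathcal B$ and to the integrand of $\mathcal C$, gives
$$\|\Theta\|_*\le1+2\|\Theta'\|_*<e^{\gamma n}$$
for large $n$, with $\gamma$ as stated. Take a decomposition $\Theta=\sum_jc_j\Theta_j$ with $\sum_j|c_j|\le e^{\gamma n}$. The $c_j$ may be taken real, since $J_\Theta$ is Hermitian. The completion $\Xi$ of the PPT subchannel $e^{-\gamma n}\sum_j|c_j|\Theta_j$ has the required property. ∎

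### B. Proof of Lemma 7

Let $\{O_j\}$ be an orthonormal Hermitian operator basis that factorises over the parties. On each copy, choose $j$ uniformly and measure $O_j$ in a product eigenbasis. On obtaining the eigenvalue $t$, record $\hat\rho:=D_1^2\,t\,O_j$. The effects $M_x$ of this measurement are products of positive operators. They satisfy $\sum_x\operatorname{Tr}[M_xX]\hat\rho_x=X$ for every $X$, and $\|\hat\rho_x\|_2\le D^2$.

For $S\in\mathcal S$, let $z_S$ be a unit vector with $\langle z_S|\rho^{\Gamma_S}|z_S\rangle\le-\lambda$. Give the outcome $x$ the score $\langle z_S|\hat\rho_x^{\Gamma_S}|z_S\rangle\in[-D^2,D^2]$. The test $T$ accepts if the average score is at most $-\lambda/2$ for every $S\in\mathcal S$. Hoeffding's inequality and a union bound give the first claim.

The operators $M_x^{\Gamma_S}$ also form a measurement, so $T^{\Gamma_S}\ge0$. On a state $\tau$, that measurement has mean score $\langle z_S|\tau|z_S\rangle\ge0$. Hoeffding's inequality gives $\operatorname{Tr}T^{\Gamma_S}\tau^{\otimes\ell}\le e^{-\alpha\ell}$, and (S1) concludes the proof. ∎

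## IV. The algorithm: proof of Theorem 4

*Correctness.* A state that is PPT across every cut is prepared by a PPT channel from nothing. PPT channels also preserve positivity under each $\Gamma_S$, which is a closed condition. This justifies step 1. Under the hypotheses of the theorem, the remaining case has $\lambda,\mu>0$.

Apply Lemma 7 to $m$ copies of $\sigma$ and a cut $S$ attaining $\mu$. For every PPT channel $\Lambda$,
$$\operatorname{Tr}[T\Lambda(\rho^{\otimes n})]\le\|T^{\Gamma_S}\|_\infty\,\|\rho^{\Gamma_S}\|_1^n\le(m+1)^{D^2}e^{-m\mu^2/(8D^4)}D^n .$$
For an achievable rate the left-hand side tends to $1$. Hence $R\le r_{\max}$.

Every grid point $r\le R$ has $\mathcal E(r)=0$ and passes the test in step 4, so the output is at least $R-\varepsilon$. Every point that passes has $\mathcal E(r)<\eta$, so by Theorem 2 the output is at most $R+\varepsilon$.

*Running time.* The hypotheses imply $2^k\le\max\{4,D\}$, so step 1 takes polynomial time. By (1) and (2), we can take $1/\eta$, $n$ and $m=\lceil rn\rceil$ polynomial in $D/(\lambda\mu\varepsilon)$.

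By (S10), $F_{n,m}$ is within a factor $g_m$ of the maximum of the linear functional
$$p(\omega)=\operatorname{Tr}[\omega\,\Sigma^{-1}\sigma^{\otimes m}],\qquad\omega=\Lambda(\rho^{\otimes n}),$$
over permutation-invariant PPT channels. Finding this maximum within a factor $2$ determines $\mathcal E_n(r)$ up to $n^{-1}\log(2g_m)$, which suffices for $n$ a large enough polynomial.

Take the $g_ng_m$ coefficients of the symbol $H$ as variables. Trace preservation reads $H(X,\mathbb 1)=(\operatorname{Tr}X)^n$. By Lemma S1, each PPT constraint says that the coefficient matrix of $H((ab^\dagger)^{\Gamma_S})$, of size $g_ng_m$, is positive semi-definite.

The objective is found by rational linear algebra in the $g_m$-dimensional algebra of invariant operators. Its multiplication table is read off from $a^{\otimes m}b^{\otimes m}=(ab)^{\otimes m}$, and $\Sigma=g_m\int(aa^\dagger)^{\otimes m}da$ is given by explicit moments of the sphere. All these data are obtained in time $(n+m)^{O(D^2)}\mathrm{poly}(b)$.

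Within the affine space of trace-preserving maps, the feasible set contains a ball of radius $D^{-O(n+m)}$ around the completely depolarising channel. It lies in a ball of radius $D^{O(n+m)}$, and the optimum is at least $D^{-m}/g_m$. The ellipsoid method [25] therefore reaches the required accuracy in time $(n+m)^{O(D^2)}\mathrm{poly}(b)$. There are polynomially many grid points, and the stated bound follows. ∎
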